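\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Pad}{P_n^{\mathrm{ad}}}
\newcommand{\Ppar}{P_n^{\mathrm{par}}}
\newcommand{\Ppr}{P_n^{\mathrm{pr}}}

\begin{document}
\title{Strong converse prefactors for adaptive discrimination\\ of a quantum channel from a replacer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooney, Mosonyi and Wilde determined the strong converse exponent $H$ for testing a quantum channel against a replacer channel, and showed that tensor-power inputs attain it. We ask how far this optimality extends beyond the exponent. We work in finite dimensions, with a full-rank replacer state, at rates whose optimal R\'enyi order lies in $(1,\infty)$. For every irreducible channel, we prove that the best adaptive success probability with $n$ uses lies between $n^{-v/(2u)-o(1)}e^{-nH}$ and $n^{-v/(2w)+o(1)}e^{-nH}$, where $0<v\le u\le w$ are single-letter second derivatives. If the two optimal output states do not commute, then non-adaptive strategies reach only $n^{-1/2+o(1)}e^{-nH}$, even with entangled inputs. As a consequence, adaptivity gains a power of $n$ for amplitude damping against a diagonal replacer, and for almost every channel and replacer outside a discrete set of rates. For isometric channels the two adaptive bounds coincide. Every power in $(0,1/2)$ occurs as the exact gain of an isometry, and no channel gains more than $O(\sqrt n)$. For general noisy channels the exact power remains open. The converse also improves the bound of Cooney, Mosonyi and Wilde for quantum-feedback-assisted communication over irreducible channels by a power of $n$.
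\end{abstract}

\section{Introduction}

A test between two quantum states can wrongly reject the null hypothesis (Type~I error) or wrongly accept it (Type~II error). Suppose that $n$ copies are available and that the Type~II error must be at most $e^{-nr}$. By the quantum Stein's lemma \cite{HP,ON}, the probability of correctly accepting the null hypothesis tends to zero once $r$ exceeds the relative entropy. Mosonyi and Ogawa \cite{MO} expressed the exponent of this decay through the sandwiched R\'enyi relative entropy $\widetilde D_\alpha$ \cite{MDSFT,WWY}. For probability distributions one also knows the polynomial factor in front of the exponential \cite{BR,CN}.

When the hypotheses are channels, the discriminator also chooses the inputs. A \emph{product} strategy uses $n$ copies of one state of the input and a reference system. A \emph{parallel} strategy uses any joint state of the $n$ inputs and a reference. An \emph{adaptive} strategy may prepare each input from the earlier outputs and a quantum memory. Write $\Ppr\le\Ppar\le\Pad$ for the corresponding largest probabilities of correctly accepting the null hypothesis, when the Type~II error is at most $e^{-nr}$.

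Cooney, Mosonyi and Wilde \cite{CMW} treated an arbitrary null channel $\N$ and a replacer alternative $\R(X)=\Tr\{X\}\sigma$. For $r$ above the channel relative entropy $D(\N\|\R)$, their Theorem~2 and its proof give
\begin{equation}\label{cmw}
e^{-nH-o(n)}\le\Ppr\le\Pad\le e^{-nH},\qquad
H\equiv\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl[r-\widetilde D_\alpha(\N\|\R)\bigr].
\end{equation}
Adaptivity thus has no effect on the exponent, as Hayashi had shown for classical channels \cite{H09}. Fawzi and Fawzi \cite{FF} later proved that the adaptive and parallel strong converse exponents agree for general pairs of channels, and the general strong converse was recently completed \cite{GJL,WY,SS}. Adaptivity can improve the exponent in symmetric testing \cite{SHW}. Finer asymptotics are now known for the related non-adaptive problem of entanglement-assisted communication at fixed error \cite{FS,BC}. None of these results decides whether the upper bound in \eqref{cmw} can be lowered by an unbounded factor, or whether $\Pad/\Ppar$ stays bounded.

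We show that, generically, the upper bound can be lowered by a power of $n$ and that $\Pad/\Ppar$ grows at least as a power of $n$. The reason is easy to describe informally. Almost all of the success probability comes from runs in which a log-likelihood ratio ends within a bounded distance of $nr$. With independent inputs, hitting this window costs a factor $n^{-1/2}$. An adaptive strategy can steer towards the window by changing the input slightly. The price is a constant factor each time the number of remaining uses is halved, which produces a power of $n$ that depends on the channel and the rate.

Powers of this kind are known for martingales with controlled variance \cite{GPZ,AZ}, and Wagner, Shende and Altu\u{g} \cite{WSA} used controlled diffusions to improve second-order rates with classical feedback. In our problem the drift is controlled, at a quadratic cost. There are also two quantum obstacles. The log-likelihood ratio involves the environment of the channel, which the discriminator cannot access. Moreover, its values at different times need not commute, so the converse cannot condition on the past.

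Section~\ref{s:results} states the results and Section~\ref{s:prelim} collects the tools. Sections~\ref{s:ad} and~\ref{s:par} treat adaptive and non-adaptive strategies. Section~\ref{s:ex} contains the examples and the application to feedback.

\section{Summary of results}\label{s:results}

\subsection{The prefactor for adaptive channel discrimination}

All systems are finite dimensional, logarithms are natural, and $\sigma$ is positive definite. The last assumption is no restriction when $D(\N\|\R)<\infty$, since the output space can be cut down to the support of $\sigma$.

Let $U:A\to BE$ be a minimal Stinespring isometry of $\N$, and let $A'$ be a copy of $A$. Put $\ket I\equiv\sum_i\ket i_{A'}\ket i_A$ and $\ket U\equiv U\ket I$, so that $J\equiv\Tr_E\pr U$ is the Choi operator. For $t\in(0,1)$ and states $\rho'$ on $A'$ and $\omega'$ on $E$, define
\begin{equation}
f(t,\rho',\omega')\equiv\log\langle U|\rho'^{\,1-t}\otimes\sigma^{-t}\otimes\omega'^{\,t}\ket U,\qquad
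\Lambda(t)\equiv\max_{\rho',\omega'}f(t,\rho',\omega').
\end{equation}
By H\"older duality, as in \cite{MDSFT}, the maximum over $\omega'$ is $t\widetilde D_\alpha(\rho'^{1/2}J\rho'^{1/2}\|\rho'\otimes\sigma)$ with $\alpha=1/(1-t)$. Hence $\Lambda(t)=t\widetilde D_\alpha(\N\|\R)$ and $H=\sup_t[tr-\Lambda(t)]$. We call a rate $r>D(\N\|\R)$ \emph{interior} if this supremum is attained at some $s\in(0,1)$. Then $H=sr-\Lambda(s)>0$.

We call $\N$ \emph{irreducible} if the only unitaries $W$ with $\N(W\,\cdot\,W^*)=\N$ are scalars. This excludes exactly those channels that are unchanged by a nontrivial projective measurement of the input, for example classical channels with more than one input letter. For irreducible $\N$, Lemma~\ref{l:opt} shows that $f(s,\cdot,\cdot)$ has a unique maximizer $(\rho,\omega)$ and that $\Lambda$ is analytic. The interior rates then form the interval $(D(\N\|\R),\Lambda'(1^-))$, and $r=\Lambda'(s)$. We need three second derivatives, all taken at $t=s$:
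\begin{equation}\label{uvw}
v\equiv\frac{d^2}{dt^2}f(t,\rho,\omega),\qquad
u\equiv\frac{d^2}{dt^2}\max_{\rho'}f(t,\rho',\omega),\qquad
w\equiv\frac{d^2}{dt^2}\max_{\rho',\omega'}f(t,\rho',\omega').
\end{equation}

\begin{theorem}\label{t:ad}
Let $\N$ be irreducible and let $r$ be an interior rate. Then $0<v\le u\le w<\infty$, and
\begin{equation}
n^{-\frac v{2u}-o(1)}\,e^{-nH}\le\Pad\le n^{-\frac v{2w}+o(1)}\,e^{-nH}.
\end{equation}
\end{theorem}

\subsection{The advantage over non-adaptive strategies}

\begin{theorem}\label{t:par}
For every channel and every interior rate, $\Ppr\ge cn^{-1/2}e^{-nH}$ for some $c>0$ and all large $n$. If $\N$ is irreducible and the optimal outputs $\rho^{1/2}J\rho^{1/2}$ and $\rho\otimes\sigma$ do not commute, then
\begin{equation}
\Ppar=O\Bigl(\sqrt{\log n/n}\Bigr)\,e^{-nH}.
\end{equation}
\end{theorem}

Under the latter hypotheses, adaptivity gains a power of $n$ whenever $u>v$. For an isometry there is no $\omega'$ to optimize, so the power is determined exactly.

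\begin{theorem}\label{t:iso}
For every isometric channel and every interior rate,
\begin{equation}\label{iso}
\Pad=n^{-\frac v{2w}+o(1)}e^{-nH},\qquad \Ppar=n^{-\frac12+o(1)}e^{-nH}.
\end{equation}
For each $g\in(0,1/2)$ there are a qubit-to-qutrit isometry, a replacer and an interior rate with $\Pad/\Ppar=n^{g+o(1)}$. For every channel and every interior rate, $\Pad/\Ppr=O(\sqrt n)$.
\end{theorem}

\subsection{Noisy channels and quantum illumination}

One application in \cite{CMW} is to distinguish optical loss from replacement by thermal noise. Its simplest finite-dimensional analogue is part (i) below.

\begin{theorem}\label{t:noisy}
In each of the following cases, $\Pad/\Ppar\ge n^{g}$ for some $g>0$ and all large $n$.
\begin{enumerate}
\item[(i)] $\N$ is the qubit amplitude damping channel with transmissivity in $(0,1)$, $\sigma$ is diagonal, and $r$ is any interior rate.
\item[(ii)] The dimensions $|A|,|B|\ge2$ are fixed, $(\N,\sigma)$ lies in a certain open set of full Lebesgue measure, and $r$ lies outside a discrete subset of the interior rates.
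\end{enumerate}
In both cases the interval of interior rates is nonempty.
\end{theorem}

\subsection{A sharper converse for quantum-feedback-assisted communication}

Theorem~3 of \cite{CMW} bounds the success probability of a quantum-feedback-assisted code with at least $e^{nr}$ messages by $e^{-nE(r)}$. Here $E(r)\equiv\sup_{\alpha>1}\frac{\alpha-1}\alpha[r-\widetilde I_\alpha(\N)]$, with $\widetilde I_\alpha(\N)=\min_\sigma\widetilde D_\alpha(\N\|\R)$.

\begin{corollary}\label{c:fb}
Let $\N$ be irreducible. Suppose that $E(r)>0$ and that its supremum is attained at some $\alpha\in(1,\infty)$. Then every such code has success probability at most $n^{-v/(2w)+o(1)}e^{-nE(r)}$, where $v$ and $w$ are computed with a state $\sigma$ attaining $\widetilde I_\alpha(\N)$.
\end{corollary}

\section{R\'enyi optimizers and one-shot bounds}\label{s:prelim}

Identity operators are suppressed, and inverses and logarithms are taken on supports. A subscript on a vector denotes a reduced operator. Constants may depend on $\N$, $\sigma$, $r$ and fixed auxiliary parameters, but never on $n$ or on the strategy.

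Let $\N$ be irreducible and let $r$ be interior. On $A'BE$, define
\begin{equation}
\xi\equiv\sigma^{-1/2}\ket U,\qquad
\eta\equiv e^{-\Lambda(s)/2}\rho^{\frac{1-s}2}\sigma^{-\frac s2}\omega^{\frac s2}\ket U,\qquad
\ell\equiv\log\omega-\log\rho-\log\sigma-r.
\end{equation}
The next two lemmas are proved in Appendix~\ref{app}. A uniqueness statement similar to the first appears in \cite{XF} for the relative entropy.

\begin{lemma}\label{l:opt}
For irreducible $\N$ and $t\in(0,1)$, the function $e^{f(t,\cdot,\cdot)}$ has a unique maximizer. Both of its components are positive definite, the Hessian there is negative definite, and it depends analytically on $(t,U,\sigma)$. Moreover, $\eta_{A'}=\rho$ and $\eta_E=\omega$.
\end{lemma}

The three functions in \eqref{uvw} are ordered and agree at $s$. They therefore all have slope $r$ there, and $v\le u\le w$. In the unit vector $\eta$, the observable $\ell$ has mean zero and variance $v$. If $v=0$, then $f(t,\rho,\omega)=tr$ for all $t$, which contradicts $H>0$. Thus $v>0$.

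The middle optimization in \eqref{uvw} is explicit. With $M_t\equiv(U^*(\sigma^{-t}\otimes\omega^t)U)^T$, H\"older's inequality gives the value and the maximizer
\begin{equation}\label{frozen}
\Lambda_\omega(t)\equiv\log\|M_t\|_{1/t},\qquad \hat\rho_t\propto M_t^{1/t}.
\end{equation}
Near $s$, the difference $\Lambda_\omega(t)-f(t,\rho,\omega)=-\log\Tr\rho^{1-t}\hat\rho_t^{\,t}$ is comparable to $\|\hat\rho_t-\rho\|_2^2$. Hence
\begin{equation}\label{crit}
u>v\quad\Longleftrightarrow\quad \partial_t\hat\rho_t|_{t=s}\ne0 .
\end{equation}

Put $\bar\rho\equiv\rho^T$, regarded as a state on $A$. Since $\eta_{A'}=\rho$, the operator
\begin{equation}\label{V}
V\equiv e^{-\Lambda(s)/2}\sigma^{-s/2}\omega^{s/2}U\bar\rho^{-s/2}
\end{equation}
is an isometry, and $\eta=V\rho^{1/2}\ket I$. The channel $\C\equiv\Tr_BV(\cdot)V^*$ maps $\bar\rho$ to $\omega$.

\begin{lemma}\label{l:sdpi}
For a state $\pi_{FA}$, put $D_A\equiv D(\pi_{FA}\|\pi_F\otimes\bar\rho)$ and $D_E\equiv D(\C(\pi_{FA})\|\pi_F\otimes\omega)$. Then $D_E\le D_A\le C(D_A-D_E)^{1/4}$, with $C$ independent of $F$.
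\end{lemma}

We next relate tests to observables of the form $\log\varpi-\log\tau$, where $\varpi$ is a state of the purifying system. Such observables underlie Wilde's optimized $f$-divergences \cite{W18} and the spectral bounds in \cite{FS}. The next two lemmas do not use irreducibility.

\begin{lemma}\label{l:test}
Let $\tau_S$ and $\varpi_F$ be states, and let $\Psi$ be a unit vector in the support of $\tau\otimes\varpi$. Let $p$ be the probability in $\Psi$ that $\log\varpi-\log\tau\ge nr$. Then there is a test $0\le Q\le I$ with $\Tr Q\tau\le e^{-nr}$ and $\Tr Q\Psi_S\ge p/2$.
\end{lemma}

\begin{proof}
By Lagrange duality, the best value of $\Tr Q\Psi_S$ is $\inf_{\mu\ge0}[\mu e^{-nr}+\Tr\Delta]$, where $\Delta\equiv(\Psi_S-\mu\tau)_+$. Regard $\Psi$ as a matrix. Since $\Psi\Psi^*\le\Delta+\mu\tau$, there are contractions $C_1,C_2$ with $\Psi=a+b$, $a=\Delta^{1/2}C_1$ and $b=(\mu\tau)^{1/2}C_2$. As vectors, these satisfy $\|a\|^2\le\Tr\Delta$ and $\langle b|\tau^{-1}\otimes\varpi|b\rangle\le\mu$. Markov's inequality gives $p\le2(\Tr\Delta+\mu e^{-nr})$.
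\end{proof}

Call a state $\tau$ on $(A'B)^n$ \emph{causal} if, for each $k$, its marginal $\tau_k$ on $(A'B)^k$ has the form $\tau_k'\otimes\sigma_{B_k}$.

\begin{lemma}\label{l:dual}
Suppose that an adaptive strategy has Type~II error at most $e^{-nr}$ and success probability $P>0$. Then there are a causal state $\tau$, a state $\varpi$ on $E^n$ and a vector $\zeta$ such that
\begin{equation}\label{dual}
P=|\langle\zeta,\xi^{\otimes n}\rangle|^2,\qquad\pr\zeta\le\tau,\qquad\pr\zeta\le e^{-nr}\varpi .
\end{equation}
For a parallel strategy one can take $\tau=\varrho\otimes\sigma^{\otimes n}$, with $\varrho$ and $\varpi$ permutation invariant.
\end{lemma}

\begin{proof}
By the tester representation \cite{GW,CDP}, the strategy accepts a channel with Choi operator $J'$ with probability $\Tr T_0J'^{\otimes n}$, where $0\le T_0\le\Upsilon_n$. Here $\Upsilon_0=1$, $\Upsilon_k=\Upsilon_k'\otimes I_{B_k}\ge0$ and $\Tr_{A'_k}\Upsilon_k'=\Upsilon_{k-1}$. For a parallel strategy $\Upsilon_n=\varrho\otimes I_{B^n}$, and we may average $T_0$ and $\varrho$ over permutations.

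Conjugate $T_0$ and $\Upsilon_n$ by $(\sigma^{1/2})^{\otimes n}$ to obtain $T\le\tau$. Then $\tau$ is causal, $\Tr T\le e^{-nr}$, and $\phi\equiv P^{-1/2}T^{1/2}\xi^{\otimes n}$ is a unit vector. Take $\zeta\equiv T^{1/2}\phi$ and $\varpi\equiv\phi_{E^n}$. The first two relations in \eqref{dual} are immediate. The Schmidt decomposition of $\phi$ gives $\langle\zeta|\varpi^{-1}|\zeta\rangle=\langle\phi|T\otimes\varpi^{-1}|\phi\rangle\le\Tr T$, which proves the third.
\end{proof}

We will combine the two inequalities in \eqref{dual} through the monotonicity of operator means \cite{KA}. If $Y_0$ and $Y_1$ commute and both dominate $Z\ge0$, then
\begin{equation}\label{means}
Z\le2Y_0Y_1(Y_0+Y_1)^{-1}\qquad\text{and}\qquad Z\le Y_0^{1-s}Y_1^s .
\end{equation}

\section{The prefactor for adaptive strategies}\label{s:ad}

This section proves Theorem~\ref{t:ad}. The first three subsections give the upper bound, and the fourth gives the lower bound.

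\subsection{Rigidity of a single channel use}

A \emph{step with parameter $m$} consists of systems $F$ and $S$, a real number $c_0$, and positive definite states satisfying
\begin{equation}\label{reg}
\varpi_{FE}\ge m^{-2}\varpi_F\otimes\omega,\qquad\tau_{SA'}\ge m^{-2}\tau_S\otimes\rho .
\end{equation}
The reverse inequalities always hold with a constant in place of $m^{-2}$, because $Y_{FE}\le|E|\,Y_F\otimes I$ for $Y\ge0$. The log-likelihood ratios before and after the step are
\[
X\equiv\log\varpi_F-\log\tau_S-c_0,\qquad X'\equiv\log\varpi_{FE}-\log(\tau_{SA'}\otimes\sigma)-c_0-r .
\]
Define the mutually commuting operators
\[
\Omega(z)\equiv\varpi_{FE}^{z/2}(\varpi_F\otimes\omega)^{-z/2},\qquad
\Theta(z)\equiv\tau_{SA'}^{z/2}(\tau_S\otimes\rho)^{-z/2}.
\]
By operator monotonicity of powers, both are uniformly bounded on the strip $0\le\re z\le1$ and on the disc $|z|\le1/\log m$. Cauchy's estimates give, for $|z|\le1/(2\log m)$,
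\begin{equation}\label{taylor}
\Omega(z)=I+\tfrac z2(\log\varpi_{FE}-\log\varpi_F-\log\omega)+O(|z|^2\log^2m)=I+O(|z|\log m),
\end{equation}
and likewise for $\Theta$.

For every vector $\psi$ on $FS$,
\begin{equation}\label{contr}
\|\Omega(z)\Theta(1-z)(\psi\otimes\eta)\|\le\|\psi\|,\qquad0\le\re z\le1 .
\end{equation}
Indeed, on $\re z=0$ the operator $\Omega(z)$ is unitary, and $\psi\mapsto\Theta(1-z)(\psi\otimes\eta)$ is an isometry because $\eta_{A'}=\rho$. On $\re z=1$ the roles are exchanged, using $\eta_E=\omega$. The three-lines theorem gives \eqref{contr}. Isometries of this kind are used in \cite{Petz,LKH}. The argument involves only the two marginals of $\eta$. By choosing product states, we see that \eqref{contr} also holds with either factor omitted.

Put $K\psi\equiv\Omega(s)\Theta(1-s)(\psi\otimes\eta)$ and $K(t)\equiv e^{tX'/2}Ke^{-tX/2}$. Then
\begin{equation}\label{Kt}
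K(t)\psi=\Omega(s+t)\Theta(1-s-t)(\psi\otimes e^{t\ell/2}\eta),
\end{equation}
so $K(t)$ is uniformly bounded for $-s\le\re t\le1-s$. For real $t$, it is a scalar multiple of the operator $K$ built from the optimizers at $s+t$. Applying \eqref{contr} with those optimizers gives
\begin{equation}\label{Knorm}
\|K(t)\|^2\le e^{\Lambda(s+t)-\Lambda(s)-tr}=1+\tfrac w2t^2+O(|t|^3).
\end{equation}
This is an operator form of the chain rule in \cite{CMW}. To go further we must know when it is nearly tight. Put $K_0\equiv K$ and $K_{j+1}\equiv X'K_j-K_jX$, so that $K_j=2^jK^{(j)}(0)$.

\begin{lemma}\label{l:rigid}
Consider a sequence of steps with $m\to\infty$, and a bounded sequence of vectors $\psi$ such that $\|\psi\|^2-\|K\psi\|^2=O(m^{-c})$ for some $c>0$. Then $\|K_j\psi-\psi\otimes\ell^j\eta\|\to0$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
Subsequences with $\|\psi\|\to0$ are trivial, so we may assume that $\|\psi\|=1$ and $c<1$. Write $\approx$ for equality up to some negative power of $m$.

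Let $\Phi$ be an analytic map from the strip into the unit ball of a Hilbert space, and let $x,y\in(0,1)$. Harnack's inequality on the disc with diameter $[0,1]$, applied to $z\mapsto1-\re\langle\Phi(x),\Phi(z)\rangle$, gives
\begin{equation}\label{harnack}
\max\bigl\{1-\|\Phi(y)\|,\ \tfrac12\|\Phi(x)-\Phi(y)\|^2\bigr\}\le\frac{1-\|\Phi(x)\|^2}{x(1-x)y(1-y)} .
\end{equation}

Set $x\equiv m^{-c/3}$ and $\phi\equiv\Theta(1-x)(\psi\otimes\rho^{1/2}\ket I)$. Let $\pi_{FA}$ be the normalized marginal of $\phi$, and take $D_A,D_E$ from Lemma~\ref{l:sdpi}. Both are bounded. The vector in \eqref{contr} equals $K\psi$ at $z=s$ and $\Omega(x)V\phi$ at $z=x$. Thus \eqref{harnack} gives $\|\Omega(x)V\phi\|\ge1-O(x^2)$. Data processing under $\Tr_E$ gives
\[
\Tr\C(\pi_{FA})(\log\varpi_{FE}-\log\varpi_F-\log\omega)\le D_E .
\]
Together with \eqref{taylor}, this yields
\begin{equation}\label{r1}
\|\phi\|^2(1+xD_E)\ge1-O(x^2\log^2m).
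\end{equation}

Now apply \eqref{contr} with $E$, $\omega$, $\eta$ and $\varpi_{FE}$ replaced by $A$, $\bar\rho$, $\rho^{1/2}\ket I$ and
\[
\nu\equiv(1-m^{-2})\pi_{FA}+m^{-2}\pi_F\otimes\bar\rho .
\]
For this application we restrict $F$ to the support of $\pi_F$, which is also that of $\psi_F$. Since $D(\pi_{FA}\|\nu)=O(m^{-2})$, the expansion \eqref{taylor} gives
\begin{equation}\label{r2}
\|\phi\|^2(1+xD_A)\le1+O(x^2\log^2m).
\end{equation}
By \eqref{r1} and \eqref{r2}, $D_A-D_E\approx0$. Lemma~\ref{l:sdpi} gives $D_E\approx0$, and then \eqref{r1} gives $(1-\|\phi\|^2)/x\approx0$.

Apply \eqref{harnack} to $\Phi(z)=\Theta(1-z)(\psi\otimes\eta)$, for which $\|\Phi(x)\|=\|\phi\|$. We obtain $\Phi(y)\approx\Phi(x)$ for every fixed $y\in(0,1)$, and also for $y=1-m^{-c'}$ if $c'>0$ is small enough. At the latter point, $\Phi(y)\approx\psi\otimes\eta$ by \eqref{taylor}. Therefore
\[
\Theta(1-y)(\psi\otimes\eta)\approx\psi\otimes\eta\qquad\text{for every fixed }y\in(0,1).
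\]
It follows that $\Omega(s)(\psi\otimes\eta)\approx K\psi$, a vector of norm $\approx1$. The same argument, now with $\Phi(z)=\Omega(z)(\psi\otimes\eta)$ and a point $m^{-c'}$ near zero, gives $\Omega(y)(\psi\otimes\eta)\approx\psi\otimes\eta$.

Because $\eta_{A'}$ and $\eta_E$ are positive definite, both conclusions remain true when $\eta$ is replaced by any fixed vector on $A'BE$. Hence \eqref{Kt} shows that $K(t)\psi-\psi\otimes e^{t\ell/2}\eta\to0$ for real $t$ near zero. These functions are analytic and uniformly bounded on a complex neighbourhood of zero. Vitali's theorem, applied to their inner products with arbitrary sequences of unit vectors, shows that their derivatives at zero tend to zero in norm.
\end{proof}

\subsection{A weighted chain rule}

We now replace the exponential weights in \eqref{Knorm} by approximately Gaussian ones. Call an operator $Y$ \emph{banded} if $\|e^{tX'}Ye^{-tX}\|\le C$ for real $|t|\le t_0$, with fixed $C,t_0>0$. We use the same term with $X$ or $X'$ on both sides. The operators $K_j$, their adjoints and their products are banded by \eqref{Kt}. For a function $k(x',x)$, let $k\circ Y$ be its entrywise product with $Y$ in the two eigenbases.

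\begin{lemma}\label{l:schur}
Let $Y$ be banded. If $k$ and its derivatives up to order two are bounded in modulus by $\kappa e^{t_0|x'-x|/2}$, then $\|k\circ Y\|=O(\kappa)$.
\end{lemma}

The proof is in Appendix~\ref{app}. The lemma turns Taylor expansions of kernels into operator expansions. For example, if $g$ and all its derivatives are bounded, then
\begin{equation}\label{comm}
[g(\ep X),Y]=\ep[X,Y]g'(\ep X)+O(\ep^2).
\end{equation}

\begin{lemma}\label{l:step}
For every $\gamma<v/(2w)$ there is a Lipschitz function $\varphi$ with $\varphi(0)=0$ such that every step with sufficiently large $m$ satisfies
\begin{equation}\label{step}
K^*e^{-\varphi(X'/\sqrt m)}K\le e^{-\gamma/m}\,e^{-\varphi(X/\sqrt{m+1})} .
\end{equation}
\end{lemma}

\begin{proof}
We first choose $\varphi$. Let $q(y)\equiv\vartheta/(w\kappa)$, where $\vartheta\equiv\tanh\kappa y$ and $\kappa>0$ is small. Since $\vartheta(\kappa y-\vartheta)\ge\vartheta^4/3$,
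\[
yq-wq^2+vq'\ge\frac1w\Bigl(\frac{\vartheta^4}{3\kappa^2}+v-v\vartheta^2\Bigr)\ge\frac vw\Bigl(1-\frac34v\kappa^2\Bigr)>2\gamma .
\]
Let $\chi$ be real, even, smooth and compactly supported, with $\int\chi^2=1$. Write $\bar g$ for the convolution of $g$ with $\chi^2$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'=\bar q$, and put $b\equiv w\overline{q^2}-v\varphi''$. The function $\varphi$ is even and convex, and $b$ is bounded. If the support of $\chi$ is small enough, then
\begin{equation}\label{scalar}
\inf_y\,[y\varphi'(y)-b(y)]>2\gamma .
\end{equation}
This follows from uniform convergence on compact sets and the growth of $y\varphi'(y)$ at infinity.

Put $\ep\equiv m^{-1/2}$ and $M\equiv e^{-\varphi(\ep X')/2}Ke^{\varphi(\ep X)/2}$. Functions written without an argument are evaluated at $\ep X$. We claim that, uniformly over all steps,
\begin{equation}\label{claim}
M^*M\le I+\tfrac{\ep^2}2\,b+o(\ep^2).
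\end{equation}
Otherwise there is a sequence of steps with $m\to\infty$, and of unit vectors $\psi$, violating this bound by a fixed multiple of $\ep^2$. Write $\av\cdot$ for expectation in $\psi$. Lemma~\ref{l:schur} gives
\begin{equation}\label{Mexp}
M=K-\tfrac\ep2K_1\varphi'+\ep^2K_2\bigl(\tfrac18\varphi'^2-\tfrac14\varphi''\bigr)+O(\ep^3),
\end{equation}
and so $\av{I-K^*K}=O(\ep)$. Recall that $0\le K^*K\le I$. For $g$ as in \eqref{comm} it follows that $\|(I-K^*K)g\psi\|=O(\sqrt\ep)$, so Lemma~\ref{l:rigid} applies to $g\psi$. Thus, for real functions $g_1,g_2$ of this kind,
\begin{equation}\label{second}
\langle K_ig_1\psi,K_jg_2\psi\rangle=v\av{g_1g_2}+o(1)\qquad\text{whenever }i+j=2 .
\end{equation}

For real $t$, write $K(t)^*K(t)=B_0+tB_1+t^2B_2+O(|t|^3)$, where
\[
B_0=K^*K,\qquad B_1=K^*K_1-\tfrac12[X,B_0],\qquad B_2=\tfrac14K_1^*K_1+\tfrac18(K^*K_2+K_2^*K).
\]
Put $Z\equiv[X,[X,B_0]]=K^*K_2-2K_1^*K_1+K_2^*K$. By \eqref{second},
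\begin{equation}\label{ZB}
\av{Zg}=o(1),\qquad\av{B_2g}=\tfrac v2\av g+o(1).
\end{equation}
The operator $[X,B_0]$ is anti-Hermitian, so \eqref{comm} gives
\[
\re\av{[X,B_0]\varphi'}=-\tfrac\ep2\av{Z\varphi''}+O(\ep^2)=o(\ep).
\]
Consequently, \eqref{Mexp} and \eqref{second} yield
\begin{equation}\label{Mnorm}
\|M\psi\|^2=\av{B_0}-\ep\re\av{B_1\varphi'}+\tfrac{\ep^2}2v\av{\varphi'^2-\varphi''}+o(\ep^2).
\end{equation}

To bound the first two terms, we localize \eqref{Knorm}, as in the IMS formula for Schr\"odinger operators \cite{CFKS}. Let $\chi_y\equiv\chi(\ep X-y)$. Apply \eqref{Knorm} with $t=-\ep q(y)$ to the vector $\chi_y\psi$, and integrate over $y$:
\begin{equation}\label{ims}
\int\bigl\langle\chi_y\bigl(B_0-\ep q(y)B_1+\ep^2q(y)^2B_2\bigr)\chi_y\bigr\rangle\,dy\le1+\tfrac{\ep^2}2w\av{\overline{q^2}}+O(\ep^3).
\end{equation}
The map $Y\mapsto\int g(y)\chi_yY\chi_y\,dy$ multiplies entries by
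\[
\tfrac12\bigl(\bar g(\ep x')+\bar g(\ep x)\bigr)-\tfrac12\int g(y)\bigl(\chi(\ep x'-y)-\chi(\ep x-y)\bigr)^2dy .
\]
By Lemma~\ref{l:schur}, the left side of \eqref{ims} is therefore
\[
\av{B_0}-\tfrac{\ep^2}2\|\chi'\|_2^2\av Z-\ep\re\av{B_1\varphi'}+\ep^2\re\av{B_2\overline{q^2}}+O(\ep^3).
\]
Using \eqref{ZB}, we obtain
\[
\av{B_0}-\ep\re\av{B_1\varphi'}\le1+\tfrac{\ep^2}2(w-v)\av{\overline{q^2}}+o(\ep^2).
\]
Insert this into \eqref{Mnorm} and use $\varphi'^2\le\overline{q^2}$. The result contradicts the choice of the sequence, which proves \eqref{claim}.

Finally, $2m[\varphi(y)-\varphi(y\sqrt{m/(m+1)})]$ increases with $|y|$ and converges to $y\varphi'(y)$ uniformly on compact sets. By \eqref{scalar} and the boundedness of $b$, for large $m$ it exceeds $b(y)+2\gamma$ by a positive constant for all $y$. Conjugating \eqref{claim} by $e^{-\varphi(\ep X)/2}$ now gives \eqref{step}.
\end{proof}

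\subsection{The converse part}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:ad}]
Fix $0<\gamma<v/(2w)$ and take $\varphi$ from Lemma~\ref{l:step}. Choose an integer $m_*\ge2$ so large that \eqref{step} holds for all $m\ge m_*$ and that $\varphi(x/\sqrt{m_*})\le\min\{s,1-s\}|x|$. Put $m_k\equiv m_*+n-k$.

Take $\tau$ and $\varpi$ from Lemma~\ref{l:dual}. Apply to each $A_k'$ the channel that replaces it by $\rho$ with probability $m_k^{-2}$, and to each $E_k$ the analogous channel with $\omega$. The new states are at least half the old ones, because $\prod_k(1-m_k^{-2})\ge1/2$. We keep the names $\tau$ and $\varpi$ for them. The state $\tau$ is still causal. The marginals $\varpi_k$ on $E^k$ and $\tau_k'$ now form a step with parameter $m_k$, in which $F=E^{k-1}$, $S=(A'B)^{k-1}$ and $c_0=(k-1)r$. Define
\[
\psi_k\equiv e^{-k\Lambda(s)/2}\varpi_k^{s/2}\tau_k^{(1-s)/2}\xi^{\otimes k},\qquad X_k\equiv\log\varpi_k-\log\tau_k-kr .
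\]
Then $\psi_0=1$, $X_0=0$, and the operator $K$ of the $k$th step maps $\psi_{k-1}$ to $\psi_k$. By \eqref{dual} and the first inequality in \eqref{means},
\[
P\le4e^{-nH}\Bigl\langle\psi_n\Big|\frac{e^{-sX_n}}{1+e^{-X_n}}\Big|\psi_n\Bigr\rangle
\le4e^{-nH}\langle\psi_n|e^{-\varphi(X_n/\sqrt{m_*})}|\psi_n\rangle .
\]
Applying \eqref{step} $n$ times bounds the last expectation by $\exp(-\gamma\sum_{k=1}^n1/m_k)=O(n^{-\gamma})$.
\end{proof}

\subsection{The achievability part}\label{s:ach}

The strategy estimates the log-likelihood ratio from the systems it holds, and uses the estimate as a coherent control. Put
\[
\lambda(t)\equiv\Lambda_\omega(s+t)-\Lambda(s)-tr=\tfrac u2t^2+O(|t|^3).
\]
A \emph{block} of length $N$ with a small parameter $t$ uses the input $(\hat\rho_{s+t}^{1/2}\ket I)^{\otimes N}$. Its output under the replacer is $\tau^t\equiv(\hat\rho_{s+t}\otimes\sigma)^{\otimes N}$. Its purified output under $\N$ is $\Psi^t\equiv(\hat\rho_{s+t}^{1/2}\ket U)^{\otimes N}$. Define
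\[
\Delta\equiv\log\omega^{\otimes N}-\log\tau^t-Nr .
\]
After normalization, $e^{(s+t)\Delta/2}\Psi^t$ is a tensor power $\eta_t^{\otimes N}$ with $\eta_t=\eta+O(t)$. In this vector, $\Delta$ has mean $N\lambda'(t)$ and variance $N(v+O(t))$.

\begin{lemma}\label{l:est}
There is an observable $\hat\Delta$ on $(A'B)^N$ that commutes with $\tau^t$ and satisfies $\|(\hat\Delta-\Delta)\eta_t^{\otimes N}\|=O(\log(N+1)+Nt^2)$.
\end{lemma}

\begin{proof}
Let $G$ be the pinching of $(\eta_t)_{A'B}^{\otimes N}$ by the spectral projections of $\tau^t$, and put $\hat\Delta\equiv\log G-\log\tau^t-Nr$. There are polynomially many such projections, so $(\eta_t)_{A'B}^{\otimes N}\le\poly(N)\,G$. Let $\omega_t\equiv(\eta_t)_E=\omega+O(t)$.

In the vector $\eta_t^{\otimes N}$, the expectation of $G\otimes(\omega_t^{-1})^{\otimes N}$ is at most $1$, and that of $G^{-1}\otimes\omega_t^{\otimes N}$ is at most $\poly(N)$. Hence $\log G-\log\omega_t^{\otimes N}$ has second moment $O(\log^2(N+1))$. The observable $\log\omega_t^{\otimes N}-\log\omega^{\otimes N}$ has mean $ND(\omega_t\|\omega)=O(Nt^2)$ and variance $O(Nt^2)$. The triangle inequality finishes the proof.
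\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:ad}]
Fix a small $\delta>0$. Put $m_0\equiv n$ and $m_{j+1}\equiv\lfloor(1-\delta)m_j\rfloor$, and let $k$ be the first index with $m_k\le n^\delta$. For large $n$ we have $k\le\delta^{-1}\log n$. Block $j<k$ has length $N_j\equiv m_j-m_{j+1}$.

After each of these blocks, record the value of $\hat\Delta$ in a fresh register by an isometry, discarding nothing. Let $\hat x_j$ be the sum of the values recorded before block $j$, and put $y_j\equiv\hat x_j/\sqrt{m_j}$. Controlled on the records, run block $j$ with parameter
\[
t_j\equiv-\frac{\hat x_j}{um_j}\quad\text{if }|y_i|\le\log n\text{ for all }i\le j,\qquad t_j\equiv0\quad\text{otherwise.}
\]
Finish with a block of length $m_k$ and parameter zero.

Each recorded observable commutes with the corresponding $\tau^{t_j}$. The final state under the replacer, and the final purified state under $\N$, are therefore
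\[
\tau=\sum_{\mathbf h}\pr{\mathbf h}\otimes\bigotimes_j\Pi_j^{\mathbf h}\tau^{t_j},\qquad
\Psi=\sum_{\mathbf h}\ket{\mathbf h}\otimes\bigotimes_j\Pi_j^{\mathbf h}\Psi^{t_j}.
\]
Here $\mathbf h$ runs over the records and the $\Pi_j^{\mathbf h}$ are the associated spectral projections, with $\Pi_k^{\mathbf h}=I$. Consider the classical process in which each pair $(\Delta_j,\hat\Delta_j)$ is drawn, given the past, from its joint law in $\Psi^{t_j}$. Call its law $\mathbb P$ and put $x_j\equiv\sum_{i<j}\Delta_i$. The formulas above show that $\log\omega^{\otimes n}-\log\tau-nr$ has the law of $x_{k+1}$ in $\Psi$. Lemma~\ref{l:test} gives
\begin{equation}\label{tail}
\Pad\ge\tfrac12\,\mathbb P(x_{k+1}\ge0).
\end{equation}

Define $d\widetilde{\mathbb P}\equiv e^{sx_{k+1}+nH}d\mathbb P$. This measure has mass at most one, because $f(s,\rho',\omega)\le\Lambda(s)$ for every $\rho'$. Let $\mathbb Q$ be the law obtained by using $\eta_{t_j}^{\otimes N_j}$ in place of $\Psi^{t_j}$ in every block. Then
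\begin{equation}\label{cost}
\log\frac{d\mathbb Q}{d\widetilde{\mathbb P}}=\sum_{j<k}\bigl[t_j\Delta_j-N_j\lambda(t_j)\bigr].
\end{equation}

All expectations below are taken under $\mathbb Q$. Since $N_jt_j^2=O(\log^2n)$, Lemma~\ref{l:est} bounds the conditional $L^2$ norm of $\hat\Delta_j-\Delta_j$ by $O(\log^2n)$. Let $\mathcal A_j$ be the event that $|y_i|\le\log n$ for all $i<j$. On $\mathcal A_{j+1}$, the conditional mean of $\Delta_j$ is $-N_j\hat x_j/m_j+O(\log^2n)$, and its conditional variance is $N_j(v+o(1))$. As $m_j>n^\delta$, it follows that on this event
\[
\mathbb E[y_{j+1}^2\mid\text{past}]\le(1-\delta)y_j^2+\frac{\delta v}{1-\delta}+o(1),
\]
uniformly in $j<k$. By induction,
\begin{equation}\label{moment}
\mathbb E[y_j^2\,1_{\mathcal A_j}]\le\frac v{1-\delta}+o(1)\qquad(0\le j\le k).
\end{equation}
Chebyshev's inequality and a union bound give $\mathbb Q(\mathcal A_k)=1-O(1/\log n)$. Also, $x_k-\hat x_k$ has $L^2$ norm $O(\log^3n)$. Hence, for a large constant $c_1$, the event $\mathcal E\equiv\{|x_k|\le c_1\sqrt{m_k}\}$ satisfies $\mathbb Q(\mathcal E)\ge1-\delta$ for all large $n$.

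The $j$th term in \eqref{cost} vanishes off $\mathcal A_{j+1}$. On that event its conditional mean is $N_j[t_j\lambda'(t_j)-\lambda(t_j)]=\delta y_j^2/(2u)+o(1)$. The log-sum inequality and \eqref{moment} now give
\begin{equation}\label{logsum}
(1-\delta)\log\frac1{\widetilde{\mathbb P}(\mathcal E)}\le\mathbb E\log\frac{d\mathbb Q}{d\widetilde{\mathbb P}}+\log2\le\Bigl(\frac v{2u(1-\delta)}+o(1)\Bigr)\log n .
\end{equation}

Under $\widetilde{\mathbb P}$, the last block adds $m_k$ independent copies of $\ell$ in $\eta$, each of mean zero and variance $v>0$. By the Berry--Esseen theorem there is a constant $c_2$ such that, from any $|x_k|\le c_1\sqrt{m_k}$, the sum $x_{k+1}$ lands in $[0,c_2]$ with probability at least $m_k^{-1/2}$. Thus
\[
\mathbb P(x_{k+1}\ge0)\ge e^{-nH-sc_2}\,n^{-\delta/2}\,\widetilde{\mathbb P}(\mathcal E).
\]
Combine this with \eqref{tail} and \eqref{logsum}. Then let $n\to\infty$ and $\delta\to0$, in that order.
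\end{proof}

\section{The prefactor for non-adaptive strategies}\label{s:par}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:par}]
Here $\N$ is arbitrary. Put $\Lambda^{\rho'}(t)\equiv\max_{\omega'}f(t,\rho',\omega')$. By \cite[Theorem~2]{CMW}, $H=\inf_{\rho'}\sup_t[tr-\Lambda^{\rho'}(t)]$. By lower semicontinuity, the infimum is attained at some $\rho$. Since
\[
H=sr-\Lambda(s)\le sr-\Lambda^\rho(s)\le H,
\]
the differentiable function $\Lambda^\rho$ has value $\Lambda(s)$ and slope $r$ at $s$. The same holds for $f(\cdot,\rho,\omega)$ when $\omega$ attains $\Lambda^\rho(s)$. By the equality condition in H\"older's inequality, $\omega$ has the same support as the $E$ marginal of $\rho^{1/2}\ket U$.

So $\ell$ again has mean zero in $\eta$, and it has positive variance because $H>0$. The last paragraph of Section~\ref{s:ach}, applied to a single block of length $n$, and Lemma~\ref{l:test} give the bound.
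\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:par}]
Take $\zeta$ and the permutation-invariant states $\varrho$ and $\varpi$ from Lemma~\ref{l:dual}. Replacing these states by universal ones, as in \cite{HT}, would lose a power of $n$. We use that device only to remove a negligible part of $\zeta$.

On $A'^n$ and on $E^n$, define $G\equiv\sum_\lambda e^{-nS(\lambda/n)}\Pi_\lambda$. Here the $\Pi_\lambda$ are the Schur--Weyl projections and $S$ is the Shannon entropy. The number of Young diagrams and the dimensions of the unitary-group representations are polynomial in $n$. The symmetric-group representation labelled by $\lambda$ has dimension at least $e^{nS(\lambda/n)}/\poly(n)$ \cite{Harrow}. It follows that every permutation-invariant state is at most $\poly(n)\,G$, and that for $a>0$,
\begin{equation}\label{G}
G^a\le\poly(n)\int(\nu^a)^{\otimes n}\,d\mu(\nu)
\end{equation}
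for a probability measure $\mu$ on states. For \eqref{G}, average over the unitary orbit of $\operatorname{diag}(\lambda/n)$ and bound the Schur polynomial below by its leading monomial.

Let $\Pi_A$ be the projection onto $\{G\le n^k\rho^{\otimes n}\}$ and $\Pi_E$ the projection onto $\{G\le n^k\omega^{\otimes n}\}$, for a large constant $k$. Split
\begin{equation}\label{split}
\zeta=\Pi_A\Pi_E\zeta+\Pi_A^\perp\zeta+\Pi_A\Pi_E^\perp\zeta .
\end{equation}
For $\kappa>0$ we have $\Pi_A^\perp\le n^{-k\kappa}G^\kappa(\rho^{-\kappa})^{\otimes n}$, with commuting factors. By \eqref{dual}, \eqref{means} and \eqref{G},
\[
|\langle\Pi_A^\perp\zeta,\xi^{\otimes n}\rangle|^2\le\poly(n)\,n^{-k\kappa}e^{-nsr}\Bigl(\max_{\rho',\omega'}\langle U|\rho^{-\frac\kappa2}\rho'^{\,1-s+\kappa}\rho^{-\frac\kappa2}\otimes\sigma^{-s}\otimes\omega'^{\,s}\ket U\Bigr)^n,
\]
where the polynomial does not depend on $k$.

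For $\kappa<s$, the point $(\rho,\omega)$ maximizes the inner function in each variable separately, by H\"older's inequality and Lemma~\ref{l:opt}. It is thus a critical point, with value $e^{\Lambda(s)}$. At $\kappa=0$ it is the unique maximizer and has a negative definite Hessian, so it remains the global maximizer for small $\kappa$. Fix such a $\kappa$ and take $k$ large. The right side is then $O(n^{-1})e^{-nH}$. The last term of \eqref{split} is bounded in the same way, with $A'$ and $E$ exchanged.

For the first term, put $\varrho_1\equiv\Pi_A\varrho\Pi_A$ and $\varpi_1\equiv\Pi_E\varpi\Pi_E$. Both have trace at most one, and the operators
\[
Z_0\equiv(\rho^{-1/2})^{\otimes n}\varrho_1(\rho^{-1/2})^{\otimes n},\qquad Z_1\equiv(\omega^{-1/2})^{\otimes n}\varpi_1(\omega^{-1/2})^{\otimes n}
\]
have polynomially bounded norms. The vector $\Pi_A\Pi_E\zeta$ satisfies the inequalities in \eqref{dual} with $\varrho_1\otimes\sigma^{\otimes n}$ and $\varpi_1$. Let $\ell_n$ be the sum of $\ell$ over the $n$ copies, and let $\theta(x)\equiv(1+e^{-x})^{-1}$. Use the first inequality on $\theta(\ell_n)\xi^{\otimes n}$ and the second on $(1-\theta(\ell_n))\xi^{\otimes n}$. Since
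\[
\sigma^{1/2}\xi=e^{-H/2}\rho^{-1/2}e^{-s\ell/2}\eta,\qquad e^{-r/2}\xi=e^{-H/2}\omega^{-1/2}e^{(1-s)\ell/2}\eta,
\]
we obtain
\begin{equation}\label{main}
|\langle\Pi_A\Pi_E\zeta,\xi^{\otimes n}\rangle|\le e^{-nH/2}\sum_{i=0,1}\bigl\|Z_i^{1/2}g_i(\ell_n)\eta^{\otimes n}\bigr\| .
\end{equation}
Here $g_0(x)\equiv e^{-sx/2}\theta(x)$ and $g_1(x)\equiv e^{(1-s)x/2}(1-\theta(x))$ are Schwartz functions.

Put $\eta(p)\equiv e^{ip\ell}\eta$. Its marginals on $A'$ and on $E$ do not depend on $p$. We claim that its marginals on $A'B$ and on $BE$ both move with nonzero speed. For $A'B$, the optimality of $\omega$ gives
\[
\eta_{A'B}\propto\bigl[(\rho\otimes\sigma)^{-s/2}\rho^{1/2}J\rho^{1/2}(\rho\otimes\sigma)^{-s/2}\bigr]^{1/(1-s)},
\]
which by hypothesis does not commute with $\rho\otimes\sigma$. For $BE$, suppose that $h\equiv\log\omega-\log\sigma$ commutes with $\eta_{BE}$. Then $h$ preserves the range of $e^{sh/2}U$, and hence that of $U$. So $hU=Uh_A$ for a Hermitian $h_A$, and \eqref{frozen} gives $\bar\rho\propto e^{h_A}$. This makes $\eta$ an eigenvector of $\ell$, contradicting $v>0$.

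By Uhlmann's theorem and the Fuchs--van de Graaf inequality, there are therefore $c,p_0>0$ such that
\[
\bigl|\langle\eta(p')^{\otimes n}|Z_i|\eta(p)^{\otimes n}\rangle\bigr|\le\min\bigl\{1,\ \poly(n)\,e^{-cn(p-p')^2}\bigr\}\qquad(|p-p'|\le p_0).
\]
The bound $1$ follows from Cauchy--Schwarz and $\Tr\varrho_1,\Tr\varpi_1\le1$. The integral of the right side over $p-p'$ is $O(\sqrt{\log n/n})$.

Finally, write $g_i(\ell_n)\eta^{\otimes n}=\int\hat g_i(p)\eta(p)^{\otimes n}dp$ and divide the line into intervals of length $p_0$. An interval $\mathcal I$ contributes $O((\log n/n)^{1/4})\sup_{\mathcal I}|\hat g_i|$ to the norm in \eqref{main}. These suprema are summable. Adding the three terms of \eqref{split} and squaring proves the bound.
\end{proof}

\section{Examples and quantum-feedback-assisted communication}\label{s:ex}

\subsection{Isometric channels}

\begin{proof}[Proof of Theorem~\ref{t:iso}]
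An isometric channel is irreducible and has $|E|=1$, so $u=w$. Its optimal output is a pure state, which is not an eigenvector of $\rho\otimes\sigma$ because $v>0$. Theorems~\ref{t:ad} and~\ref{t:par} thus give \eqref{iso}. The bound $\Pad/\Ppr=O(\sqrt n)$ follows from \eqref{cmw} and Theorem~\ref{t:par}.

For the examples, fix $s,p\in(0,1)$ and $b>0$, and put $\mu(t)\equiv\log(1-p+pe^{tb})$. Take
\[
U\ket0=\ket0,\qquad U\ket1=\sqrt{1-p}\,\ket1+\sqrt p\,\ket2,\qquad\sigma\propto\operatorname{diag}\bigl(e^{-\mu(s)/s},1,e^{-b}\bigr).
\]
By \eqref{frozen}, $\Lambda(t)$ equals $t\log(e^{\mu(s)/s}+e^{\mu(t)/t})$ up to a linear term, and $\rho=I/2$. With $a\equiv\mu'(s)-\mu(s)/s$, differentiation gives
\[
v=\frac{\mu''(s)}2+\frac{a^2}4,\qquad w=\frac{\mu''(s)}2+\frac{a^2}{4s}.
\]
Since $w>0$, the rate $r=\Lambda'(s)$ is interior.

Now set $p/(1-p)=ke^{-sb}$ with $k>0$ fixed. Then $\mu'(s)=kb/(1+k)$, $\mu''(s)=kb^2/(1+k)^2$, and $\mu(s)$ is bounded. The ratio $a^2/\mu''(s)$ tends to $0$ as $b\to0$ and to $k$ as $b\to\infty$. As $k$ varies, it therefore takes every positive value. Thus $v/(2w)$ takes every value in $(s/2,1/2)$, and the gain $\frac12-\frac v{2w}$ takes every value in $(0,(1-s)/2)$. Taking $s$ small finishes the proof.
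\end{proof}

\subsection{Noisy channels}

\begin{proof}[Proof of Theorem~\ref{t:noisy}]
By Theorems~\ref{t:ad} and~\ref{t:par}, it suffices to check irreducibility, $u>v$, and noncommutation of the optimal outputs. We regard $s\in(0,1)$ as the parameter. If $u>v$ for some $s$, then $w>0$ there. The analytic convex function $\Lambda$ is then strictly convex, and $\Lambda'$ maps $(0,1)$ homeomorphically onto the interior rates.

Let $|A|=|E|=d\ge2$, $|B|\ge2$ and $0<\kappa<1$. Let $\sigma$ be diagonal, and define
\begin{equation}\label{ladder}
U\ket0=\ket0_B\ket0_E,\qquad U\ket j=\sqrt{1-\kappa}\,\ket0_B\ket j_E+\sqrt\kappa\,\ket1_B\ket{j-1}_E\quad(1\le j<d).
\end{equation}
This channel is irreducible, since $U^*|1\rangle\langle0|_BU$ is a shift with nonzero weights. By phase covariance and uniqueness, $\rho$ and $\omega$ are diagonal, and so is $M_t$. The zeroth entry of $M_t^{1/t}$ is the constant $\omega_0/\sigma_0$. Its $j$th entry is the power mean
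\[
\bigl[(1-\kappa)(\omega_j/\sigma_0)^t+\kappa(\omega_{j-1}/\sigma_1)^t\bigr]^{1/t},
\]
whose derivative is positive unless $\omega_j/\sigma_0=\omega_{j-1}/\sigma_1$.

If this equality held for every $j$, we would have $\rho=\omega$ and $\eta=\rho^{1/2}\ket U$. That is impossible, since by \eqref{ladder} the mean of $j$ in $\eta_E=\omega$ would be smaller than its mean in $\rho$. Hence $u>v$ by \eqref{crit}.

For $d=|B|=2$ the channel is amplitude damping. Its optimal outputs commute only if $\rho_0\sigma_0=\rho_1\sigma_1$. This would force the power mean to equal $\omega_0/\sigma_1$, which is the equality just excluded. This proves (i).

For (ii), consider the convex open set of channels with $J>0$. A reducible channel has $[J,\Pi\otimes I]=0$ for a projection $\Pi$ of some rank $0<k<|A|$. Counting parameters, the reducible channels form a closed semialgebraic set of codimension at least
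\[
\min_k\,2k(|A|-k)(|B|^2-2)\ge4 .
\]
The triples $(\N,\sigma,s)$ with $J>0$ and $\N$ irreducible thus form a connected open set of full measure. Take $\ket U$ to be the canonical purification of $J$. By Lemma~\ref{l:opt}, both $u-v$ and $\|[\rho^{1/2}J\rho^{1/2},\rho\otimes\sigma]\|_2^2$ are analytic on this set.

The first function is nonzero near the channel \eqref{ladder}. Indeed, enlarging $E$ does not create new maximizers for that channel, so the maximizers of nearby channels converge to its unique one. Then $M_s$ and $\partial_tM_t|_{t=s}$ converge too, because $x^s$ and $x^s\log x$ are continuous on $[0,1]$. The condition in \eqref{crit} therefore persists.

The second function is nonzero near a replacer whose output does not commute with $\sigma$. Indeed, if $\rho^{1/2}J\rho^{1/2}$ commutes with $\log\rho+\log\sigma$, a partial trace gives $[\N(\bar\rho),\sigma]=0$.

The product of the two functions is thus analytic and not identically zero. For $(\N,\sigma)$ in an open set of full measure, it does not vanish identically in $s$, and so its zeros in $s$ are isolated.
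\end{proof}

\subsection{Communication with quantum feedback}

\begin{proof}[Proof of Corollary~\ref{c:fb}]
Follow \cite[Section~5]{CMW}: run the code with a uniform message, and accept if it is decoded correctly. This is an adaptive test whose Type~II error against any replacer is at most $e^{-nr}$. Choose $\sigma$ as in the statement, restrict $B$ to its support, and put $s\equiv(\alpha-1)/\alpha$. Then $tr-\Lambda(t)\le E(r)$ for all $t$, with equality at $s$. So $r$ is interior and $H=E(r)$, and Theorem~\ref{t:ad} applies.
\end{proof}

\section{Conclusion}

For generic channels and interior rates, the optimality of tensor-power inputs proved in \cite{CMW} holds for the exponent and fails for its polynomial prefactor. At interior rates the gain from adaptivity is at most of order $\sqrt n$, and the power $1/2$ in this statement cannot be lowered. For irreducible channels at interior rates, the converse bound of \cite{CMW} can itself be improved by $n^{-v/(2w)+o(1)}$, and this power is optimal for every isometry.

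We have not determined the exact power when $u<w$. Our strategy keeps the auxiliary state $\omega$ fixed, whereas our converse allows it to follow the log-likelihood ratio. Closing the gap appears to require knowing how much the environment can learn about that ratio. It is also open whether feedback codes can realize the gains found here for tests.

\appendix

\section{Auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:opt}]
Put $\xi_t\equiv\sigma^{-t/2}\ket U$ and let $(\rho,\omega)$ be any maximizer at $t$. Equality in H\"older's inequality gives
\begin{equation}\label{holder}
\Tr_{BE}\bigl[\omega^t\pr{\xi_t}\bigr]=e^{\Lambda(t)}\rho^t,\qquad\Tr_{A'B}\bigl[\rho^{1-t}\pr{\xi_t}\bigr]=e^{\Lambda(t)}\omega^{1-t}.
\end{equation}
These equations give the marginals of $\eta$. They also show that the support projections $P$ of $\rho$ and $Q$ of $\omega$ satisfy $P^\perp Q\ket U=PQ^\perp\ket U=0$. Hence $(2Q-I)U=U(2P^T-I)$. Irreducibility forces $P=I$, and minimality of $U$ then forces $Q=I$.

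Consider a line $(\rho_\ep,\omega_\ep)=(\rho+\ep\dot\rho,\omega+\ep\dot\omega)$ of positive definite states. The integral representation of the geometric mean gives
\[
e^{f(t,\rho_\ep,\omega_\ep)}=\frac{\sin\pi t}\pi\int_0^\infty\min_{a+b=\xi_t}\bigl[\langle a|\rho_\ep|a\rangle+\lambda\langle b|\omega_\ep|b\rangle\bigr]\lambda^{-1-t}\,d\lambda .
\]
In particular, this function is concave. Let $(a,b)$ be the minimizer at $\ep=0$ for a given $\lambda$. The minimum at $\ep$ is an affine function of $\ep$ minus
\[
\ep^2\bigl\|(\rho_\ep+\lambda\omega_\ep)^{-1/2}(\dot\rho a-\lambda\dot\omega b)\bigr\|^2 .
\]
Suppose that the second derivative of the integral vanishes at $\ep=0$. Then $\dot\rho a=\lambda\dot\omega b$ for every $\lambda$, so the minimizing vector $b=(I+\lambda\rho_\ep^{-1}\omega_\ep)^{-1}\xi_t$ does not depend on $\ep$.

By uniqueness of partial fractions in $\lambda$, it follows that $\rho_\ep^{-ip}\omega_\ep^{ip}\xi_t=\rho^{-ip}\omega^{ip}\xi_t$ for all real $p$. Equivalently,
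\[
\omega^{-ip}\omega_\ep^{ip}\ket U=\rho_\ep^{ip}\rho^{-ip}\ket U .
\]
Irreducibility and minimality make both unitaries scalars, so $\dot\rho=0$ and $\dot\omega=0$. The Hessian is therefore negative definite. Uniqueness follows from concavity, and analyticity from the implicit function theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:sdpi}]
Data processing gives $D_E\le D_A$. The universal recovery theorem and its stabilization property \cite{JRSWW} provide a channel $\mathcal D$, depending only on $\bar\rho$ and $\C$, such that $\mathcal T\equiv\mathcal D\circ\C$ fixes $\bar\rho$ and
\begin{equation}\label{rec}
\tfrac14\|\pi_{FA}-(\id_F\otimes\mathcal T)(\pi_{FA})\|_1^2\le D_A-D_E .
\end{equation}

We show that the fixed space of $\mathcal T$ is spanned by $\bar\rho$. Otherwise $\mathcal T$ fixes a positive definite state $\nu\ne\bar\rho$. With $\omega'\equiv\C(\nu)$, we then have $D(\nu\|\bar\rho)=D(\omega'\|\omega)$. Petz's equality condition \cite{Petz} gives
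\[
V^*\omega'^{\,ip}\omega^{-ip}V=\nu^{ip}\bar\rho^{-ip}\qquad\text{for all real }p .
\]
Both cocycles are unitary, so $\omega'^{\,ip}\omega^{-ip}V=V\nu^{ip}\bar\rho^{-ip}$. Analytic continuation yields
\[
\omega^{-s/2}V\bar\rho^{s/2}=\omega'^{\,-s/2}V\nu^{s/2}.
\]
Thus \eqref{V} also holds with $(\nu,\omega')$ in place of $(\bar\rho,\omega)$. Since $\|V\nu^{1/2}\|_2=1$, we get $f(s,\nu^T,\omega')=\Lambda(s)$, contradicting Lemma~\ref{l:opt}.

The map $Y\mapsto Y-\Tr\{Y\}\bar\rho$ therefore factors as $\mathcal S\circ(\id-\mathcal T)$ for a fixed linear map $\mathcal S$. By \eqref{rec},
\[
\|\pi_{FA}-\pi_F\otimes\bar\rho\|_1\le2\|\mathcal S\|_\diamond\sqrt{D_A-D_E}.
\]
Finally, $D_A=-S(A|F)_\pi-\Tr\pi_A\log\bar\rho$. By \cite{AF}, the conditional entropy has modulus of continuity $O(\sqrt x)$ in trace norm, with a constant depending only on $|A|$. This proves the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:schur}]
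Let $Y_{ij}$ be the block of $Y$ between the spectral intervals $[i,i+1)$ and $[j,j+1)$. Bandedness gives $\|Y_{ij}\|=O(e^{-t_0|i-j|})$. Multiply $k$ by a translate of a fixed smooth cutoff that equals one on this square, and expand the product in a Fourier series on a larger square. The bounds on two derivatives show that the coefficients have absolute sum $O(\kappa e^{t_0|i-j|/2})$. Each Fourier mode acts by multiplication with unitaries on the two sides. Hence $\|k\circ Y_{ij}\|=O(\kappa e^{-t_0|i-j|/2})$. The blocks with a fixed $i-j$ form a direct sum, and summing over $i-j$ finishes the proof.
\end{proof}

\end{document}
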